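# Structural identifiability of stochastic differential equations from Itô's formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a dependence graph from a continuous-time process is meaningful only if the law of the process determines the graph. Wang, Jennings and Gong (2024) base their method SCOTCH on a theorem asserting this for stochastic differential equations (SDEs) with Lipschitz coefficients and nonvanishing diagonal diffusion. We give a short, complete proof of that theorem, which consists of two applications of Itô's formula. It uses no discretization, semigroup theory, change of measure or support theorem. It also yields more: two-time distributions determine the drift and the diffusion covariance everywhere, from any initial condition. We then treat noisy observations, making explicit two conditions that cannot be omitted in the discretized case. Finally, we show that the accompanying consistency claim, for one trajectory on a fixed time interval, is false as stated, and we prove a population version.

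## 1 Introduction

An SDE comes with a directed graph, which records the variables that enter the drift and diffusion of each coordinate. Continuous-time structure learning tries to infer this graph from trajectories. The first question is whether two different graphs can produce the same distribution.

Wang, Jennings and Gong (2024), henceforth WJG, answer this in their main identifiability result, Theorem 4.1. Their argument passes from the SDE to its Euler scheme, from there to the generator, and then to the Feller semigroup by way of resolvents and Laplace transforms. It also leaves one step unproved. Different semigroups give different laws from *some* starting point, whereas the theorem prescribes the starting point. If the process never entered a certain ball, the drift could be changed there without changing the law. A complete proof has to exclude this.

We obtain the whole theorem, including that step, from a single differentiation identity. Our contributions are as follows.

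1. We prove WJG's Theorem 4.1 in a stronger form. One test function shows that the process enters every ball. A second use of the identity shows that the discrepancy between two models with the same law has mean square zero. The entire proof is in Appendices A.1 and A.2.
2. We prove the latent version, WJG's Theorem 4.2. Under dense sampling, the observation noise may have any distribution. For the Euler scheme, we need two conditions that are implicit in WJG's proof, and we show that neither can simply be dropped.
3. We show that no method recovers the graph consistently from one trajectory on a fixed interval, contrary to WJG's Theorem 4.3. We prove recovery at the population level instead.

## 2 Preliminaries

Throughout, $T>0$ is fixed and states lie in $\mathbb R^D$. A bar marks the objects of a second model. A random vector has *full support* if it falls in every open ball with positive probability.

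**Itô diffusion.** We consider continuous adapted solutions on $[0,T]$ of
$$dX_t=f(X_t)\,dt+g(X_t)\,dW_t, \tag{1}$$
where $W$ is a $D$-dimensional Brownian motion for a filtration $(\mathcal F_t)$. We write
$$a=gg^\top,\qquad L\varphi=f\cdot\nabla\varphi+\tfrac12\operatorname{tr}(a\nabla^2\varphi).$$
We use $L$ only as a differential expression.

**Euler scheme.** The Euler scheme with step $\Delta>0$ is the Markov chain that moves from $z$ to a point with distribution $\mathcal N(z+\Delta f(z),\Delta a(z))$.

## 3 The model and its signature graph

We work under the two assumptions of WJG.

**Assumption 1 (Global Lipschitz).** The functions $f$ and $g$ are Lipschitz on $\mathbb R^D$.

**Assumption 2 (Diagonal diffusion).** We have $g=\operatorname{diag}(g_1,\dots,g_D)$, and $g_j(x)\ne0$ for all $j$ and $x$.

WJG call $g$ a non-zero diagonal matrix, and they invert it in their variational bound. Assumption 2 spells this out. Their theorem is false if one asks only that the matrix be nonzero (Example 1).

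**Signature graph.** The graph $G$ has an edge $i\to j$ when $\partial f_j/\partial x_i$ or $\partial g_j/\partial x_i$ is nonzero at some point. Cycles and self-loops are allowed.

**Noisy observations.** In the latent model, a hidden process $Z$ follows (1) or its Euler scheme. At times $t_1<\dots<t_I$ we observe
$$X_{t_i}=Z_{t_i}+\epsilon_i. \tag{2}$$
The $\epsilon_i$ are i.i.d. and independent of $Z$. As in WJG, the models being compared share one noise distribution. We denote its characteristic function by $\chi$.

**Dense sampling.** The observation times may depend on $I$. They *become dense* if every open subinterval of $[0,T]$ contains one of them for all large $I$. This is our formulation of WJG's infinite-data limit, in which times are drawn independently of the process with positive intensity throughout $[0,T]$. Such random times are handled by conditioning on them.

## 4 Theoretical considerations

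We consider in turn a directly observed process, a process observed with noise, and recovery of the graph from data. The numbering follows that of WJG. All proofs are in Appendix A.

### 4.1 Structure identifiability

**Theorem 4.1 (Directly observed process).** *Let $X$ and $\bar X$ solve equations of the form (1) under Assumptions 1–2, with arbitrary initial conditions. Suppose that $G\ne\bar G$, or more generally that $(f,a)\ne(\bar f,\bar a)$. Then $X$ and $\bar X$ have different laws. In fact, for each $t\in(0,T)$, the pairs $(X_t,X_s)$ and $(\bar X_t,\bar X_s)$ have different laws for all $s>t$ close enough to $t$.*

Taking $X_0=\bar X_0=x_0$ gives WJG's theorem. To identify $(f,a)$, our proof needs only continuous coefficients and a positive definite $a(x)$ at each point. No uniform ellipticity is required. Diagonality is used only to read the graph from $a$.

Identifiability survives the addition of noise.

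**Theorem 4.2 (Latent process).** *Consider two models of the form (2) under Assumptions 1–2. Suppose that $G\ne\bar G$, or more generally that $(f,a)\ne(\bar f,\bar a)$.*

1. *Let $Z,\bar Z$ be the Euler schemes with step $\Delta$, observed at consecutive steps. Suppose that, for some $i<I$, the state $Z_{t_i}$ has full support and one of the following holds:*

   *(a) the set $\{\chi\ne0\}$ is dense in $\mathbb R^D$;*

   *(b) $\mathbb E e^{\delta|Z_{t_i}|}$ and $\mathbb E e^{\delta|\bar Z_{t_i}|}$ are finite for some $\delta>0$.*

   *Then $(X_{t_1},\dots,X_{t_I})$ and $(\bar X_{t_1},\dots,\bar X_{t_I})$ have different laws.*

2. *Let $Z,\bar Z$ solve the SDEs, and let the observation times become dense. Then, for any noise distribution, the total variation distance between the two laws of the observations is bounded away from zero for all large $I$.*

In part 1, full support is automatic for $i=2$ when $I\ge3$, because an Euler step has a positive density. Condition (a) holds for Gaussian noise and for the Laplace noise used in SCOTCH. If $I\ge3$ and the chains start from fixed points at time $t_1$, then $Z_{t_2}$ and $\bar Z_{t_2}$ are Gaussian. In that case (b) holds and the noise is unrestricted.

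WJG do not state these conditions, but their proof cancels $\chi$ and compares transition densities at every state. Examples 3 and 4 show what goes wrong without them.

### 4.2 Consistency

WJG's Theorem 4.3 concerns a single series on a fixed interval. It asserts that the graph distribution maximizing their evidence lower bound concentrates on the true graph as $I\to\infty$. However, distinct laws need not be distinguishable with certainty from one sample.

**Proposition 4.3 (One trajectory does not suffice).** *Let $D=1$, $Z_0=0$ and $g=1$. Let $P_0$ be the latent model with $f=0$, whose graph is empty. Let $P_1$ be the model with $f=b$, where $b$ is nonconstant, Lipschitz and $|b|\le1$, so that its graph is a self-loop. Let $q_I$ be any distribution on graphs computed from $I$ observations of one trajectory on $[0,T]$. If $q_I(\text{empty})\to1$ in probability under $P_0$, then the same is true under $P_1$.*

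WJG's two further assumptions, a correctly specified model and an expressive variational family, do not avoid this. The model class can contain both $P_0$ and $P_1$, and the proposition applies to every inference rule. What identifiability does give is the following.

**Corollary 4.4 (Population recovery).** *Fix a dense sequence of distinct times in $[0,T]$. Let $P_{\theta,G}$ be the law of the whole observation sequence in a latent SDE model with parameter $\theta$ and signature graph $G$, satisfying Assumptions 1–2. Suppose that the true law is $P^*=P_{\theta^*,G^*}$. Then every minimizer $(q,\theta)$ of*
$$\sum_G q(G)\,D_{\mathrm{KL}}(P^*\,\|\,P_{\theta,G})$$
*has $q=\delta_{G^*}$, and the model $(\theta,G^*)$ has the true $f$ and $a$.*

## 5 Related work

**Identifiability of continuous-time models.** Hansen and Sokol (2014) introduced the signature of an SDE and showed that the generator determines the effects of interventions. WJG build on that work, and the statements of Theorems 4.1 and 4.2 are refinements of theirs. Y. Wang et al. (2023) identify generators of linear SDEs from a fixed initial state. Guan et al. (2026) study identification from one-time marginals.

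The shortest complete route to Theorem 4.1 that we know from earlier tools has two stages. One first compares the quadratic variations and finite-variation parts of the two processes, which identifies the coefficients along paths. One then extends the identities to all states by a support theorem (Stroock and Varadhan, 1972). A standard proof of the latter uses a time change and Girsanov's theorem (Bass, 1998, Chapter I).

Y. Wang et al. (2026) follow this pattern, with an open-set positivity lemma, for latent SDEs seen through a diffeomorphism. Boussard et al. (2026) also use full support to identify the drift of a delay equation. Both papers assume a constant diffusion matrix. Our proof allows state-dependent diffusion and reduces both stages to the same elementary identity.

**Origins of the tools.** That identity is Dynkin's formula, whose use for two-time moments is familiar in econometrics (Hansen and Scheinkman, 1995). The positivity statement in Lemma A.1 is classical. Its test function is a version of the oblique-cylinder barrier for parabolic equations (Krylov and Safonov, 1980; Lieberman, 1996, Chapter II). Yastrzhembskiy (2020, Lemma 2.3) gives a probabilistic argument of this kind. We claim neither tool as new. Our contribution is the short proof obtained by combining them.

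For the latent model, cancelling the characteristic function of the noise follows WJG, who credit Khemakhem et al. (2020) and Hasan et al. (2021). Removing noise by local averages is the idea behind pre-averaging (Jacod et al., 2009).

## 6 Examples

These examples explain the form of the hypotheses and conclusions.

**Example 1 (A diffusion entry that vanishes).** Take $D=2$, $x_0=0$ and $g(x)=\operatorname{diag}(1,x_2)$. The drifts $f=0$ and $\bar f(x)=(x_2,0)$ both give the solution $(W_{t,1},0)$. Only the second graph has the edge $2\to1$. In particular, different generators alone do not force different laws from a given point.

**Example 2 (One-time marginals).** Take $D=2$, $x_0=0$ and $g=\mathrm{Id}$. The drifts $0$ and $(x_2,-x_1)$ both give $X_t\sim\mathcal N(0,t\,\mathrm{Id})$ for every $t$. This is a known example; see Guan et al. (2026). So the distributions in WJG's theorem must be those of the processes, and the pairs in Theorem 4.1 cannot be replaced by single times.

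**Example 3 (One step from a fixed point).** Take $D=1$, $I=2$, $Z_{t_1}=0$ and $g=1$. The Euler schemes with drifts $0$ and $\tanh$ give the same observed law but different graphs.

**Example 4 (Noise that cannot be cancelled).** Take $D=I=2$, $\Delta=1$ and $g=\mathrm{Id}$. Let both $Z_{t_1}$ and the noise have independent coordinates with the Fejér density $(1-\cos x)/(\pi x^2)$. This law has full support, and its characteristic function is $\chi(\alpha)=\prod_{d}(1-|\alpha_d|)_+$.

For $j=1,2$, the drift $(\sin 3z_j,0)$ has the single edge $j\to1$. Write $e^{\mathrm i\beta_1\sin x}=\sum_{n\in\mathbb Z}c_n(\beta_1)e^{\mathrm inx}$, an absolutely convergent series. With $e_j$ the $j$th unit vector, the observed pair has characteristic function
$$\chi(\alpha)\chi(\beta)\,e^{-|\beta|^2/2}\sum_n c_n(\beta_1)\,\chi(\alpha+\beta+3ne_j).$$
If $\chi(\alpha)\chi(\beta)\neq0$, then $|\alpha_j+\beta_j|<2$, so only $n=0$ contributes. The observed law therefore does not depend on $j$.

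## 7 Conclusion

Structural identifiability of a nondegenerate diagonal SDE follows from two applications of Itô's formula, and it passes to noisy observations by deconvolution or local averaging. Two limitations remain. For the Euler scheme, we do not characterize identifiability when conditions (a) and (b) both fail. Also, Corollary 4.4 concerns the population criterion. Consistency of the trained estimator as the number of independent trajectories grows would need further control of the model class, and we do not prove it.

## Appendix A. Identifiability of stochastic differential equations

### A.1 The differentiation identity

Let $X$ solve (1). Let $\varphi(s,x)$ be $C^2$ on $[0,T]\times\mathbb R^D$ and vanish for $x$ outside a bounded set. For $t\le s\le T$, Itô's formula (Øksendal, 2003, Chapter 4) reads
$$\varphi(s,X_s)=\varphi(t,X_t)+\int_t^s(\partial_\tau+L)\varphi(\tau,X_\tau)\,d\tau+\int_t^s\nabla\varphi(\tau,X_\tau)^\top g(X_\tau)\,dW_\tau.$$
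Both integrands are bounded and continuous in $\tau$. Multiply by a bounded $\mathcal F_t$-measurable variable $Y$ and take expectations. The stochastic integral drops out, and bounded convergence allows us to differentiate:
$$\frac{d}{ds}\,\mathbb E\big[Y\varphi(s,X_s)\big]=\mathbb E\big[Y\,(\partial_s+L)\varphi(s,X_s)\big],\qquad t\le s\le T. \tag{3}$$
At the endpoints the derivative is one-sided.

### A.2 Structure identifiability for the observed process

Theorem 4.1 says that two-time laws determine $(f,a)$, and hence $G$. We first apply (3) to a bump that travels from the starting point to an arbitrary target.

**Lemma A.1 (Every ball is reached).** *For each $t\in(0,T]$, the state $X_t$ has full support.*

*Proof.* Fix $y\in\mathbb R^D$ and $r>0$. Let $x_0$ be the initial state, or any point of its support if it is random. Put
$$v=\frac{y-x_0}{t},\qquad z=x-x_0-sv,\qquad u=(r^2-|z|^2)_+,\qquad \varphi(s,x)=u^3.$$
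Then $\varphi$ is $C^2$, and
$$(\partial_s+L)\varphi=12u\,z^\top az+3u^2\big(2z\cdot(v-f)-\operatorname{tr}a\big).$$
The tube $\{(s,x):0\le s\le t,\ |z|\le r\}$ is compact. On it, the last bracket is therefore bounded, and $z^\top az\ge c|z|^2=c(r^2-u)$ for some $c>0$. So for some constant $C$,
$$(\partial_s+L)\varphi\ \ge\ u\,(12cr^2-Cu)\ \ge\ -Ku^3,\qquad K=\frac{C^2}{48cr^2}.$$
The second inequality is the AM–GM bound $12cr^2+Ku^2\ge Cu$. Where $|z|>r$, all these terms vanish.

By (3) with $Y=1$, the function $e^{Ks}\,\mathbb E\varphi(s,X_s)$ is nondecreasing on $[0,t]$. Hence
$$r^6\,\mathbb P(|X_t-y|<r)\ \ge\ \mathbb E\varphi(t,X_t)\ \ge\ e^{-Kt}\,\mathbb E\varphi(0,X_0)\ >\ 0.\qquad\blacksquare$$

*Proof of Theorem 4.1.* Fix $t\in(0,T)$. Suppose that $(X_t,X_s)$ and $(\bar X_t,\bar X_s)$ have the same law along a sequence $s\downarrow t$. Take any $\varphi\in C_c^2(\mathbb R^D)$ and put $\psi=L\varphi-\bar L\varphi$, a bounded continuous function. Then
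$$\mathbb E[\psi(X_t)\varphi(X_s)]=\mathbb E[\psi(\bar X_t)\varphi(\bar X_s)]$$
along the sequence and at $s=t$. The right derivatives at $t$, given by (3), must agree:
$$\mathbb E[\psi(X_t)\,L\varphi(X_t)]=\mathbb E[\psi(\bar X_t)\,\bar L\varphi(\bar X_t)].$$
Since $X_t$ and $\bar X_t$ have the same law, this says that $\mathbb E[\psi(X_t)^2]=0$. By Lemma A.1 and continuity, $\psi$ vanishes everywhere.

Now fix $y\in\mathbb R^D$. If $\varphi$ equals $x_j-y_j$ near $y$, then $L\varphi(y)=f_j(y)$. If it equals $(x_j-y_j)(x_k-y_k)$ near $y$, then $L\varphi(y)=a_{jk}(y)$. Thus $f=\bar f$ and $a=\bar a$.

Finally, $a=\bar a$ means that the continuous function $\bar g_j/g_j$ takes values in $\{1,-1\}$. It is therefore constant, and $G=\bar G$. $\blacksquare$

WJG also phrase the definition of an edge with derivatives evaluated along the process. Their theorem holds with that wording too, since equal laws force equal coefficients up to constant signs of the $g_j$.

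### A.3 Identifiability of the latent SDE

Theorem 4.2 says that noisy observations still separate different coefficients. The last paragraph of the preceding proof shows that $G\ne\bar G$ implies $(f,a)\ne(\bar f,\bar a)$, so we assume the latter.

*Proof of part 1.* Let $\mu$ be the law of $Z_{t_i}$. The characteristic function of $(Z_{t_i},Z_{t_{i+1}})$ is
$$\Phi(\alpha,\beta)=\int e^{\mathrm i\alpha\cdot z}k_\beta(z)\,\mu(dz),\qquad k_\beta(z)=\exp\!\Big(\mathrm i\beta\cdot(z+\Delta f(z))-\tfrac\Delta2\,\beta^\top a(z)\beta\Big).$$
Suppose that the observed laws agree. Then
$$\chi(\alpha)\chi(\beta)\,(\Phi-\bar\Phi)(\alpha,\beta)=0.$$
Choose an open ball $B$ about the origin on which $\chi\ne0$, and fix $\beta\in B$. The function $(\Phi-\bar\Phi)(\cdot,\beta)$ vanishes on $\{\chi\ne0\}$. Under (a), it vanishes everywhere by continuity. Under (b), it extends holomorphically to $|\operatorname{Im}\alpha|<\delta$, because $|k_\beta|,|\bar k_\beta|\le1$. It is then real analytic on $\mathbb R^D$ and zero on $B$, so again it vanishes everywhere.

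A finite complex measure is determined by its Fourier transform, so $k_\beta\,\mu=\bar k_\beta\,\bar\mu$ for all $\beta\in B$. Taking $\beta=0$ gives $\mu=\bar\mu$. Full support and continuity then give $k_\beta(z)=\bar k_\beta(z)$ for all $z$ and all $\beta\in B$. The first two derivatives in $\beta$ at $0$ yield $f=\bar f$ and $a=\bar a$, a contradiction. $\blacksquare$

*Proof of part 2.* By Theorem 4.1, there are times $t<s$ such that $(Z_t,Z_s)$ and $(\bar Z_t,\bar Z_s)$ have different laws. Define
$$H(z)=\mathbb E\arctan(z+\epsilon_1),$$
with $\arctan$ applied to each coordinate. Each $H_j$ is a continuous, strictly increasing function of $z_j$ alone. The law of $(H(Z_t),H(Z_s))$ thus determines the joint distribution function of $(Z_t,Z_s)$, and so differs from the law of $(H(\bar Z_t),H(\bar Z_s))$. Choose a continuous $F:\mathbb R^{2D}\to[0,1]$ whose expectations under these two laws differ by $\eta>0$.

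Let $\tau\in\{t,s\}$. For each $n$, there are at least $n$ observation times within $1/n$ of $\tau$ once $I$ is large. We can therefore choose sets $J_I(\tau)$ of observation times whose size tends to infinity and whose greatest distance from $\tau$ tends to zero. Put
$$Y_I(\tau)=\frac1{|J_I(\tau)|}\sum_{t_i\in J_I(\tau)}\arctan X_{t_i}.$$
Given $Z$, the summands are independent and bounded, so each coordinate has conditional variance at most $\pi^2/(4|J_I(\tau)|)$. The conditional mean is the average of the $H(Z_{t_i})$, which tends to $H(Z_\tau)$ because $Z$ has continuous paths. Hence $Y_I(\tau)\to H(Z_\tau)$ in probability, and likewise in the second model.

The statistic $F(Y_I(t),Y_I(s))$ takes values in $[0,1]$, and the gap between its expectations in the two models tends to $\eta$. The total variation distance is at least this gap. $\blacksquare$

### A.4 Recovery of the true graph

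We first prove the obstruction for one trajectory, and then the population statement.

*Proof of Proposition 4.3.* We use Girsanov's theorem in the following form (Øksendal, 2003, Section 8.6). If $Z$ is a Brownian motion under $P_0$ and $h$ is bounded and Lipschitz, then
$$M_h=\exp\Big(\int_0^Th(Z_s)\,dZ_s-\tfrac12\int_0^Th(Z_s)^2\,ds\Big)$$
has mean one. Under $M_h\,dP_0$, the process $Z$ has the law of the solution of $dZ=h(Z)\,dt+dW$ started at $0$.

Put the noise, and any independent randomness in the sampling times or the inference rule, on the same space. These keep their distribution and their independence from $Z$ under the change of measure, so $dP_1=M_b\,dP_0$. Moreover,
$$M_b^2=M_{2b}\exp\Big(\int_0^Tb(Z_s)^2\,ds\Big)\le e^TM_{2b}.$$
By the Cauchy–Schwarz inequality, every event $A$ satisfies
$$P_1(A)\le e^{T/2}P_0(A)^{1/2}.$$
Apply this to $A=\{q_I(\text{empty})<1-\delta\}$ for each $\delta>0$, and let $I\to\infty$. $\blacksquare$

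The example also locates the error in WJG's argument, which divides the log-likelihood by $I$ and then appeals to identifiability. Here $D_{\mathrm{KL}}(P_1\|P_0)=\frac12\mathbb E_1\int_0^Tb(Z_s)^2ds\le T/2$, and passing to the observations can only decrease this divergence. After division by $I$, the expected gap between the two log-likelihoods tends to zero.

*Proof of Corollary 4.4.* The objective is nonnegative and equals zero at $(\delta_{G^*},\theta^*)$. At any minimizer, therefore, $P_{\theta,G}=P^*$ whenever $q(G)>0$. Apply part 2 of Theorem 4.2 to the first $I$ times of the sequence. It shows that each such model has the true $(f,a)$, and hence that $G=G^*$. $\blacksquare$
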